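# Near-Optimal Strip-Packing with Arbitrary Rotations

Claude

*Autonomous unpublished manuscript*

We study the packing of rectangles with sides at most 1 into a strip of width 1 and minimum height, when each rectangle may be turned through any angle. We give an approximation scheme that finds a packing of height at most $(1+\varepsilon)\mathrm{Opt}+\varepsilon$, in time $f(\varepsilon)$ times a fixed polynomial. The strip is not widened, and the rectangles may be arbitrarily thin. We also prove that, unless $P=NP$, no scheme for this problem has both its running time polynomial in the input size and $1/\varepsilon$, and its additive term polynomial in $1/\varepsilon$.

*Key words.* Cutting-stock, strip-packing, arbitrary rotations, approximation scheme, hardness of approximation.

## 1. Introduction.

**1.1. Results.** We consider *free strip-packing*. The input is a list $L$ of $n$ rectangles with rational sides in $(0,1]$. They must be placed by rigid motions, with disjoint interiors, in the strip $[0,1]\times[0,\infty)$, so as to use the least height. This is the cutting problem for a material without grain or pattern.

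Kenyon and Rémila (2000) solved the problem without rotations up to a factor $1+\varepsilon$ and an additive term $O(1/\varepsilon^2)$, in time polynomial in $n$ and $1/\varepsilon$. They conjectured that their approach extends to rotations by 90 degrees, which Jansen and van Stee (2005) confirmed. They also pointed out that optimal packings may need other angles (Erdős and Graham 1975, El Moumni 1997).

Those other angles can save a constant factor. Squares of side just above $1/2$ need height $1/2$ each when upright, but only about $\sqrt2-1$ each when turned by 45 degrees and placed against the two walls alternately. So every algorithm restricted to right angles loses a factor of more than 1.2.

**Definition 1.** $\mathrm{Opt}(L)$ is the least height of a packing of $L$ with arbitrary rotations, and $|L|$ is the length of the binary encoding of $L$. If algorithm $A$ uses height $A(L)$, its asymptotic ratio is $\limsup_{\mathrm{Opt}(L)\to\infty}A(L)/\mathrm{Opt}(L)$.

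Our two results are as follows.

**Theorem 1.** *There is an algorithm that takes $\varepsilon>0$ and a list $L$ of rectangles with sides at most 1, and packs $L$, using arbitrary rotations, in a strip of width exactly 1 and height at most*
$$(1+\varepsilon)\mathrm{Opt}(L)+\varepsilon .$$
*It runs in time $f(\varepsilon)|L|^{O(1)}$, where $f$ is computable. The output coordinates are real algebraic numbers whose degrees are bounded in terms of $\varepsilon$.*

Run the scheme for $\varepsilon=1,1/2,\dots,1/n$, stop each run after a suitable fixed polynomial number of steps, and keep the best packing found. Since $n\ge \mathrm{Opt}(L)$, this is a single polynomial-time algorithm of asymptotic ratio 1. Its error $o(\mathrm{Opt})$ cannot be improved by any power.

**Theorem 2.** *Let $0<c<1$. Unless $P=NP$, no polynomial-time algorithm for free strip-packing of rectangles with sides at most 1 achieves height $\mathrm{Opt}(L)+O(1+\mathrm{Opt}(L)^{1-c})$. In particular, unless $P=NP$, none achieves height $(1+\varepsilon)\mathrm{Opt}(L)+(1/\varepsilon)^{O(1)}$ in time polynomial in $|L|$ and $1/\varepsilon$.*

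The best earlier asymptotic ratio that we know of for this problem is 2. It follows from the area bound of Coffman et al. (1980). The axis-parallel problem is better understood: Jansen and Solis-Oba (2009) gave a scheme with additive term 1, and Sviridenko (2012) obtained error $O(\sqrt{\mathrm{Opt}\log\mathrm{Opt}})$, both against the axis-parallel optimum.

The closest work on other shapes and motions needs fat objects or a larger container to get within $1+\varepsilon$. Miyazawa et al. (2016) gave an asymptotic scheme for circles in a strip. Chagas et al. (2024) treat fat convex objects with arbitrary rotations in enlarged containers. Merino and Wiese (2020) treat the knapsack problem for arbitrarily rotated convex polygons, and reach the optimal profit in quasi-polynomial time in an enlarged knapsack.

**1.2. Methods.** The algorithm follows the plan of Kenyon and Rémila: replace $L$ by a list $L_{\sup}$ with few distinct sizes, then solve a configuration linear program in the manner of Gilmore and Gomory (1965). We borrow linear grouping from Fernandez de la Vega and Lueker (1981), the removal of medium sizes from work such as Bansal et al. (2006), and the use of a real-algebraic solver from Miyazawa et al. (2016). Leftovers are packed by the Next-Fit-Decreasing-Height heuristic (NFDH), whose standard area analysis gives the following.

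**Theorem 3** (Coffman et al. 1980). *NFDH packs axis-parallel rectangles of total area $s$, widths at most $w\le1$ and heights at most $h$ into a strip of width 1 and height at most $\min\{2,1/(1-w)\}\,s+h$.*

The work lies in showing that $L_{\sup}$ packs almost as well as $L$. There are two obstacles.

First, thin rectangles can form fans and staggered patterns with unboundedly many directions. We show that, at a suitable scale, almost all of them can be rearranged into parallel layers inside trapezoids, at the cost of a little length.

Second, lost length must be recovered although the strip cannot be widened. A vertical stretch combined with a well-chosen shear lengthens almost all thin rectangles. A small vertical clearance lets any large rectangle grow along *one* of its sides. Each large rectangle then has only one sensitive side, and linear grouping applies.

For Theorem 2 we construct rectangles whose near-optimal packings must be tilted, and must leave triangular holes. The holes act as bins, in which we encode a hard problem.

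## 2. The algorithm.

**2.1. Definitions.** A rectangle has a *length* $a$ and a *thickness* $b\le a$. The total area of $L$ is $s(L)$, so $s(L)\le\mathrm{Opt}(L)$. We assume that $1/\varepsilon$ is an integer and at least 100. We prove the bound $(1+O(\varepsilon))\mathrm{Opt}(L)+O(\varepsilon)$, with absolute constants, which suffices.

Given $\delta\le\varepsilon$ with $1/\delta$ an integer, put
$$\eta=\varepsilon\delta^2,\qquad \sigma=\frac{\eta^2\delta^3}{20},\qquad \lambda=\frac\eta2,\qquad \nu_j=\Big(\frac{\lambda}{20}\Big)^j,\qquad \gamma=\frac{\delta\,\nu_{1/\varepsilon}^2}{100}.$$
Let $T\le\varepsilon\gamma$ be the number supplied by Lemma 2 below, and let $\mu=\mu(\delta)=\varepsilon^2T$. All these numbers are reciprocals of integers.

A rectangle is *medium* if one of its sides lies in $(\mu,\delta)$. Otherwise it is *large* if $b\ge\delta$, *small* if $a\le\mu$, and *thin* if $a\ge\delta$ and $b\le\mu$.

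Suppose the long sides of a placed rectangle make an angle $\varphi\in[0,\pi/2)$ with the $x$-axis. Its *core* is the interval of abscissas over which both long sides lie. When nonempty, the core has length $a\cos\varphi-b\sin\varphi$, and vertical chords over it have length $b/\cos\varphi$.

**2.2. Solving the case of few sizes.** We use the following fact (Basu et al. 1996). For a Boolean combination of polynomial inequalities with rational coefficients, where the numbers of variables and polynomials and the degrees are bounded, one can decide solvability over the reals in time polynomial in the bit length. In the same time one finds an algebraic solution of bounded degree. The exponent of this polynomial is absolute.

**Lemma 1.** *Let $L'$ have at most $d$ distinct sizes, with all sides in $[\rho,1]$. A packing of height at most $(1+4\varepsilon)\mathrm{Opt}(L')+\varepsilon$ can be found in time $f(\varepsilon,d,\rho)|L'|^{O(1)}$, for a computable $f$.*

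*Proof.* Describe a placed rectangle by its center and the cosine and sine of its angle. Two rectangles have disjoint interiors exactly when the line through a side of one separates them. So we can test whether a bounded number of rectangles fit in a given box, and place them if they do.

If $s(L')\le(d+1)/\varepsilon^2$, the number of rectangles is bounded, and we try the heights $\varepsilon,2\varepsilon,\dots$ in turn.

Otherwise, call a multiset of sizes a *configuration* if it fits in a box $1\times(1/\varepsilon+2)$. Enumerate the configurations and solve the linear program that covers the $d$ demands with the fewest configurations. Cut an optimal packing into slabs of height $1/\varepsilon$, and assign each rectangle to the slab containing its lowest point. This shows that the program has value at most $\varepsilon\mathrm{Opt}(L')+1$. Rounding up a basic optimal solution adds at most $d$ boxes. The stacked boxes have height at most
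$$(1+2\varepsilon)\mathrm{Opt}(L')+2(d+1)/\varepsilon\le(1+4\varepsilon)\mathrm{Opt}(L').\qquad\square$$

**2.3. From the general case to few sizes.**

*2.3.1. Elimination of medium rectangles.* Let $\delta_0=\varepsilon$ and $\delta_{i+1}=\mu(\delta_i)$. A rectangle is medium for at most two of these values. We can therefore choose $\delta=\delta_i$, with $i<2/\varepsilon$, so that the medium rectangles have area at most $\varepsilon s(L)$.

*2.3.2. Grouping the large rectangles.* Let $g=\lfloor\varepsilon\sigma s(L)\rfloor$. List both sides of every large rectangle in one nonincreasing sequence, and mark every $(g+1)$st term, starting with the first. Let $\mathcal V$ consist of the marked values and the multiples of $\sigma$ in $(0,1]$. There are at most $s(L)/\delta^2$ large rectangles, so $|\mathcal V|\le 2/(\varepsilon\sigma\delta^2)+1+1/\sigma$.

Round each side $x$ up to the nearest $\bar x\in\mathcal V$. No marked term lies in $[x,\bar x)$, so
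$$\text{at most $g$ terms of the sequence lie in }[x,\bar x).\tag{1}$$

*2.3.3. Bundling the thin and small rectangles.* The *class* of a thin rectangle is its length rounded up to a multiple $\ell$ of $\gamma$. Let $\beta_\ell$ be the total thickness of class $\ell$. Stack the class greedily into at most $\beta_\ell/(T-\mu)+1$ rectangles $\ell\times T$, called *slats*.

Pack the small rectangles by NFDH in a strip of width $\varepsilon T$, and distribute its shelves greedily among squares of side $\varepsilon T$, called *cells*. If the small rectangles have area $s_0$, the cells have area at most $(1+O(\varepsilon))s_0+\varepsilon$.

**2.4. The overall algorithm.**

1. Choose $\delta$ and set the medium rectangles aside.
2. Form the list $L_{\sup}$ of rounded large rectangles, slats and cells.
3. Pack $L_{\sup}$ by Lemma 1, and put the original rectangles inside their containers.
4. Pack the medium rectangles on top by NFDH, with their long sides horizontal.

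## 3. The analysis.

The number of sizes in $L_{\sup}$ is bounded above, and its sides are bounded below, in terms of $\varepsilon$ alone. This gives the running time. To bound the height, write $H=\mathrm{Opt}(L)$ and $E=\varepsilon(H+1)$. We transform an optimal packing, with its medium and small rectangles deleted, into a packing of $L_{\sup}$.

We twice use the *ordering theorem* of Guibas and Yao (1980): convex polygons with disjoint interiors can be linearly ordered so that, whenever a vertical line meets the interiors of two of them, the lower one comes first.

**Lemma 2.** *From $\varepsilon$ and $\gamma$ one can compute $T\le\varepsilon\gamma$ with the following property. In any packing of large and thin rectangles of height at most $H$, the thin rectangles can be replaced by $n_\ell$ rectangles $(\ell-2\gamma)\times(1+\varepsilon)T$ for each class $\ell$, where*
$$\sum_\ell \ell\,(\beta_\ell-n_\ell T)^+=O(E).\tag{2}$$
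*The large rectangles do not move, and the height remains at most $H$.*

*Proof.* The letter $C$ denotes various constants computable from $\varepsilon$ and $\gamma$. Let $\tau=\varepsilon\gamma/10$. Choose an integer $q>4/\tau$ so large that each of the finitely many terms $C/q$ below is at most $\varepsilon\gamma$. Set $T=\varepsilon^2q^{-q^2-1}$.

*Preparation.* Cut the packing by horizontal lines at spacing $1/\varepsilon$ into at most $\varepsilon H+2$ slabs. For some offset, the thin rectangles that are cut have area at most $2\varepsilon H$. Discard them.

Divide the directions of the plane into $1/\varepsilon$ equal arcs. For one arc, the thin rectangles whose long sides point into it have area at most $\varepsilon H$. Discard these too. For the rest of the proof, take the middle direction of this arc as the $y$-axis. Every remaining thin rectangle now has $\cos\varphi\ge\varepsilon$. We treat each slab separately, and may suppose that it lies in $[0,2/\varepsilon]^2$.

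Divide the $x$-axis into *columns* of width $\tau$. For a thin rectangle, let $I$ be the union of the columns that lie in its core together with both their neighbors. Then
$$|I|\ge a\cos\varphi-5\tau\ge(a-\gamma/2)\cos\varphi>0.\tag{3}$$
Its *type* is the pair $(I,\ell)$, so there are at most $C$ types. Let $f$ be the affine function whose graph contains its upper long side. Let $t=b/\cos\varphi$ be its vertical thickness, so that $b\le t\le q^{-q^2-1}$.

*Times.* Insert the thin rectangles in the order given by the ordering theorem. For each column, maintain the function $f$ of the latest rectangle whose $I$ contains that column, initially 0. Add the values of this function at the two ends of the column, and sum over all columns. The *time* of a rectangle is this sum just after its insertion. Times lie in $[0,C]$, and no term of the sum ever decreases. Hence:

(i) inserting a rectangle advances time by at least its $t$;

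(ii) if $P$ precedes $P'$ and their intervals share a column, then on that column $f'-f$ lies between 0 and the difference of their times.

*Choice of scale.* A *block* of level $j$ is a time interval $[iq^{-j},(i+1)q^{-j})$. It is *regular* if every type occurring in it occurs in each of its $q$ subblocks of level $j+1$.

Let $m_j$ be the sum, over all types, of the total length of the level-$j$ blocks in which the type occurs. Then $C\ge m_1\ge m_2\ge\cdots\ge0$. The irregular blocks of level $j$ have total length at most $q(m_j-m_{j+1})$. For some $j\le q^2$ this is at most $C/q$.

Fix that $j$, and put $\Delta=q^{-j}$ and $u=\Delta/q$. Every $t$ is at most $u$. By (i), the rectangles of one block have total thickness at most $2\Delta$. Discarding the irregular blocks therefore loses thickness at most $C/q$.

*Trapezoids.* In a regular block, join two occurring types if their intervals share a column. Consider a connected component, and let $J$ be the union of its intervals. For each of its types, choose a *low* representative in the first subblock and a *high* one in the last.

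By (ii), two low representatives sharing a column have functions within $u$ of each other there, and hence within $Cu$ on all of $[0,2/\varepsilon]$. By connectivity, all the low functions are within $\omega=Cu$ of one of them, $f^-$. Likewise all the high functions are within $\omega$ of one of them, $f^+$. We take $\omega\ge u$. Define the possibly degenerate or empty trapezoid
$$D=\{(x,y):x\in J,\ f^-(x)+\omega\le y\le f^+(x)-2\omega\}.$$

Over each column, $D$ lies between the low and high representatives of any type containing that column. So $D$ lies in the slab, by convexity. By (ii), trapezoids from different blocks have disjoint interiors. Those from different components of one block lie over different columns.

The trapezoid also avoids the large rectangles. Otherwise, some point of $D$ would be interior to a square of side $\tau/2$ contained in a large rectangle. This square lies over the column of the point and its two neighbors. Both representatives span these three columns, so the square is confined between them. But by (ii) their vertical distance there is at most $2\Delta<\tau/2$, a contradiction.

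*Filling a trapezoid.* By (ii), the rectangles of the block whose intervals contain a given column of $J$ lie, over that column, between $f^--\omega-2u$ and $f^++\omega+u$. Their vertical thicknesses thus sum to at most $f^+-f^-+5\omega$.

For each type $(I,\ell)$ of the component, with total vertical thickness $t^*$ in the block, create $\lfloor(t^*-8\omega)^+/u\rfloor$ parallelograms. Each lies over $I$, has vertical sides of length $u$, and is parallel to $f^-$. Over any column where at least one is present, their total vertical thickness is at most $f^+-f^--3\omega$, the height of $D$.

This height is an affine function of $x$, and by symmetry we may suppose it nondecreasing. Draw layers of vertical thickness $u$ upward from $f^-+\omega$. Take the parallelograms in order of their left ends, and put each in the lowest layer available. If one goes in layer $r$, at least $r$ parallelograms are present over its first column. So $D$ has height at least $ru$ there, and hence over all of its interval. Thus all the parallelograms fit in $D$.

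*Accounting.* Let $\varphi'$ be the angle of $f^-$. By (ii), the slope of any rectangle of the component is within $C/q$ of that of $f^-$. So $\cos\varphi'/\cos\varphi$ is within $C/q$ of 1. By (3), a parallelogram of class $\ell$ contains a rectangle of thickness $u\cos\varphi'$ and length
$$|I|/\cos\varphi'-u\ge\ell-2\gamma .$$
Slice it into rectangles of thickness $(1+\varepsilon)T$. Since $u\cos\varphi'\ge T/(2\varepsilon)$, the number of slices times $T$ is at least $(1-O(\varepsilon))u\cos\varphi'$.

For each block and type we therefore recover a fraction $1-O(\varepsilon)$ of the original thickness, less $Cu$. A slab has at most $C/\Delta$ such pairs, so these additive losses total at most $C/q\le\varepsilon$. Summing over slabs, and using $\ell\le2a$, gives (2). $\square$

**Lemma 3.** *Let $R$ be a large rectangle in any position. Its sides can be named $w$ and $h$ so that the region swept by translating $R$ vertically through a distance $2\eta$ contains a rectangle $w\times(h+\sigma)$.*

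*Proof.* Let side $w$ make an angle $\varphi\in[0,\pi/2]$ with the horizontal. The horizontal extent of $R$ is
$$e(\varphi)=w\cos\varphi+h\sin\varphi=d\cos(\varphi-\varphi^*),$$
where $d$ is the diagonal and $\tan\varphi^*=h/w$. Exchanging the names of the sides replaces both angles by their complements, so we may assume $\varphi\le\varphi^*$. Then $\cos\varphi\ge w/d\ge\delta/\sqrt2$.

The swept region is the intersection of three concentric slabs. Their widths are $w+2\eta\sin\varphi$ in the direction of side $w$, $h+2\eta\cos\varphi$ in the direction of side $h$, and $e(\varphi)$ horizontally.

Let $\kappa=\eta\delta/2$ and $\psi=\kappa\varphi$. Place a rectangle $w\times(h+\sigma)$ at the center, at angle $\varphi-\psi$. Its extents in the first two directions are at most
$$w+2\psi\le w+2\eta\sin\varphi\qquad\text{and}\qquad h+\sigma+\psi\le h+\eta\delta\le h+2\eta\cos\varphi .$$
Its horizontal extent is at most $e(\varphi-\psi)+\sigma\varphi$. Now $\varphi^*-\varphi+\psi/2$ lies in $[\kappa\varphi^*/2,\pi/2]$, and $d\varphi^*\ge h\ge\delta$. Therefore
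$$e(\varphi)-e(\varphi-\psi)=2d\sin\Big(\varphi^*-\varphi+\frac\psi2\Big)\sin\frac\psi2\ \ge\ \frac{2\kappa^2 d\varphi^*\varphi}{\pi^2}\ \ge\ \sigma\varphi .$$
So the new rectangle lies in all three slabs. $\square$

**Lemma 4.** *There is a packing of height at most $H+O(E)$ containing every large rectangle, with one side lengthened by $\sigma$, and $n_\ell$ slats of each class $\ell$, where the numbers $n_\ell$ satisfy (2).*

*Proof.* Start from the packing of Lemma 2, in the original coordinates. Consider the slices created there, with directions $v=(\cos\varphi,\sin\varphi)$, $|\varphi|\le\pi/2$. For some $j\in\{1,\dots,1/\varepsilon\}$, those with $\nu_j/10<|\sin\varphi|<\nu_{j-1}/10$ have area at most $\varepsilon H$. Discarding them preserves (2).

Put $\nu=\nu_j$, and apply to the packing the map
$$M(x,y)=(x,\ \nu x+(1+\lambda)y).$$
The width of the strip is unchanged, and the height grows by $O(E)$. We have
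$$|Mv|^2-1=(\nu\cos\varphi+\lambda\sin\varphi)\,(\nu\cos\varphi+(2+\lambda)\sin\varphi).$$
If $|\sin\varphi|\le\nu/10$, both factors are at least $\nu/2$. If $|\sin\varphi|\ge\nu_{j-1}/10=2\nu/\lambda$, they have the same sign and absolute values at least $\nu$. In either case $1+\nu^2/10\le|Mv|\le1+2\lambda$.

A slice thus becomes a parallelogram with base at least $(\ell-2\gamma)(1+\nu^2/10)\ge\ell+3\gamma$. Its other side is at most $2T\le\gamma$, and its altitude is $(1+\varepsilon)T(1+\lambda)/|Mv|\ge T$. So it contains a slat.

Now order all the parallelograms by the ordering theorem. Raise each by $4\eta$ times the number of large ones before it. Each large one can then be swept upward through $4\eta$, and all the resulting regions have disjoint interiors. There are at most $H/\delta^2$ large rectangles, so the added height is at most $4\varepsilon H$.

For $|p|\le1$, the vector $Mp-p$ is vertical and has length at most $\eta$. So the region swept by $M(R)$ contains the region swept by a translate of $R$ through a distance $2\eta$. Apply Lemma 3. $\square$

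**Lemma 5.** $\mathrm{Opt}(L_{\sup})\le H+O(E)$.

*Proof.* Take the packing of Lemma 4. Classify the large rectangles by the side $h$ that was lengthened, rounded up to a multiple $h^+$ of $\sigma$. Within a class, let $w_1\ge w_2\ge\cdots$ be the other sides. The place reserved for the $i$th rectangle contains a rectangle $w_i\times h^+$.

For $i>g$, property (1) gives $\bar w_i\le w_{i-g}$. Also $\bar h_i\le h^+$. So the rounded $i$th rectangle fits in the place of the $(i-g)$th. In all, at most $g/\sigma\le\varepsilon H$ rounded rectangles remain, and we stack them on top.

Delete any surplus slats. By (2) and $T/\gamma\le\varepsilon$, the slats still missing have area $O(E)$. NFDH adds them in height $O(E)$.

All rounded large rectangles and slats now lie in a box $1\times H'$, where we may take $H\le H'\le H+O(E)$. Their area exceeds that of the large and thin rectangles by $O(E)$. So the free area in the box is at least $s_0-O(E)$.

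Draw a grid of mesh $\varepsilon T$. Every packed rectangle has sides at least $T$, so the grid squares meeting its boundary have total area $O(\varepsilon)$ times its own. The completely free grid squares thus have area at least $s_0-O(E)$. Put cells in them. The remaining cells have area $O(E)$ and go on top by NFDH. $\square$

*Proof of Theorem 1.* By Lemmas 1 and 5, Step 3 uses height $H+O(E)$. Medium rectangles have thickness less than $\delta$, so Step 4 adds at most $2\varepsilon H+\delta=O(E)$. Rescaling $\varepsilon$ gives the theorem. $\square$

## 4. The lower bound.

This section has its own notation, apart from $\mathrm{Opt}$, $s(L)$ and the notion of core. We reduce from Set Splitting: given sets of size two or three, color their elements with two colors so that no set is monochromatic. This problem is $NP$-complete (Garey and Johnson 1979, problem SP4).

**4.1. From set splitting to square bins.** Number the elements and the sets together from 1 to $k$. If element $i$ belongs to set $j$, put $u_{ij}=v_{ij}=1$. For an element $i$, let $u_{ii}$ be the number of sets containing it. For a set $j$, let $v_{jj}$ be its size minus 2. All other entries of $u$ and $v$ are 0.

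The instance is splittable exactly when there are signs $e_{ij}=\pm1$ with
$$\sum_j e_{ij}u_{ij}=0\ \text{ for all }i,\qquad \sum_i e_{ij}v_{ij}=0\ \text{ for all }j.\tag{4}$$
Indeed, the first equations force all occurrences of an element to have one sign. The second can be met exactly when every set sees both signs.

We store this information in the digits of perturbed side lengths, a familiar device (see, for example, Bansal et al. 2006). Let $G=2k^3$, $\chi(i)=G+iG^2+i^2G^3$ and $\chi'(j)=\chi(k+1-j)$. Let $m_{ij}=1$ for $i\ne j$, and $m_{ii}=1-k$. For each triple $(i,j,e)$ with $e=\pm1$, define a *tile* of width $X+\alpha$ and height $X+\beta$, where
$$\alpha=m_{ij}\chi(i)+e\,u_{ij},\qquad \beta=-m_{ij}\chi'(j)+e\,v_{ij}.$$
Here $X=4k^2A$, and $A$ is the largest of all the $|\alpha|$ and $|\beta|$. Put $U=kX$.

The *value* of a tile is its width plus its height. The $2k^2$ tiles have total value $4k^2X$. A multiset of tiles is *schedulable* if each tile of width $w$ can be given $w$ consecutive slots among $1,\dots,U$ so that the heights in each slot sum to at most $U$.

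**Lemma 6.** *If the instance is splittable, the $2k^2$ tiles pack without rotation into two squares $U\times U$. Otherwise, every schedulable multiset has value at most $2k^2X-1$.*

*Proof.* Take a solution of (4), and use the tiles $(i,j,e_{ij})$. Let $x_{ij}$ be the total width of tiles $(i,1),\dots,(i,j)$. Let $y_{ij}$ be the total height of tiles $(1,j),\dots,(i,j)$. Place tile $(i,j)$ with its upper right corner at $(x_{ij},y_{ij})$. By (4), $x_{ik}=y_{kj}=U$.

Only diagonal neighbors could overlap. For $i,j<k$, the four tiles in rows $i,i+1$ and columns $j,j+1$ have disjoint interiors if $x_{i+1,j}-x_{ij}$ and $y_{i,j+1}-y_{ij}$ have opposite signs. Up to errors of at most $4k<G$, these differences are:

| | $x_{i+1,j}-x_{ij}$ | $y_{i,j+1}-y_{ij}$ |
|---|---|---|
| $j<i$ | $j(\chi(i+1)-\chi(i))$ | $-(k-i)(\chi'(j)-\chi'(j+1))$ |
| $j=i$ | $i\chi(i+1)+(k-i)\chi(i)$ | $-i\chi'(i+1)-(k-i)\chi'(i)$ |
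| $j>i$ | $-(k-j)(\chi(i+1)-\chi(i))$ | $i(\chi'(j)-\chi'(j+1))$ |

All entries have absolute value at least $G$, and the signs in each line are opposite. The solution $-e$ packs the second square.

Conversely, consider a schedulable multiset of value at least $2k^2X$. It has at least $k^2$ tiles, because $(k^2-1)(2X+2A)<2k^2X$. A slot holds at most $k$ tiles, so the intervals of slots can be split into $k$ *rows* of disjoint intervals. A row holds at most $k$ tiles, and hence exactly $k$.

The $j$th tiles of all the rows cover slot $jX-X/2$. Call them a *column*. We have $\sum\alpha\le0$ in every row and $\sum\beta\le0$ in every column. The assumed value forces equality everywhere.

Read a row equation in base $G$. Its three lowest coefficients have absolute value less than $G$, so it splits into
$$\sum e\,u_{ij}=0,\qquad\sum m_{ij}=0,\qquad\sum m_{ij}\,i=0,\qquad\sum m_{ij}\,i^2=0,$$
with sums over the tiles of the row. By the second equation, exactly one tile of the row has equal indices, say $(i_0,i_0)$. The last three equations then give $\sum(i-i_0)^2=0$ over the other tiles. So all tiles in the row have first index $i_0$. Likewise each column has exactly one tile with equal indices, and a common second index.

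Suppose two of the tiles had indices $(i_0,i_0)$. The tile in the row of one and the column of the other would also have these indices, giving two such tiles in a row. Hence the rows have distinct indices, and so do the columns. Every pair $(i,j)$ occurs exactly once, and the signs solve (4). $\square$

**4.2. From square bins to triangular holes.** Put $Q=2U$, $D=UQ+U$ and $z=D^3$. Define $\theta$ by $\tan(\theta/2)=1/z$, so that its sine and cosine are rational. Let $\kappa=\tan\theta$. A *hole* is a right triangle with legs 1 and $\kappa$.

Measure abscissas in units of $1/D$ and ordinates in units of $\kappa/D$. A hole is then $\{x,y\ge0,\ x+y\le D\}$. In these units we define two kinds of rectangular *pieces*:

- for each tile $w\times h$, a piece $Qw\times h$ with the same value;
- a *spacer* $Q\times Q$, of value $V_0=2U^2D$.

Let $F=U(U-1)/2$ and $V=FV_0+2k^2X$. A *kit* consists of the $2k^2$ tile pieces and $2F$ spacers, and has value $2V$. To *trim* a piece is to remove a margin of true width $\zeta=\kappa/D^3$ along all four sides.

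**Lemma 7.** *If the instance is splittable, a kit fits in two holes. Otherwise, any multiset of trimmed pieces that fits in one hole, with arbitrary rotations, has value at most $V-1$.*

*Proof.* A square of Lemma 6 becomes the rectangle $[0,UQ]\times[0,U]$. Above it there is room for rows of $U-1,U-2,\dots,1$ spacers. This proves the first claim.

For the second, a trimmed piece has true length in $[1/D,1]$ and true thickness at most $\kappa$. Inside the hole its angle therefore satisfies $\sin\varphi\le\kappa D$. Its core is shorter than its untrimmed length by at most $2\kappa^2D^3+2\zeta D$ units, which is less than $\rho=1/(4U)$.

Call the abscissas $j(Q-\rho)$ *checkpoints*. Those in $(0,D]$ have $1\le j\le U$. The open core of a piece of untrimmed length $Qw$ contains $w$ consecutive checkpoints.

At checkpoint $j$, the hole has height at most $(U-j)Q+U+1/4$. At most $2D$ cores contain this checkpoint, and trimming removes height $2/D^2$ from each piece. The untrimmed heights are integers, so they sum to at most $(U-j)Q+U$.

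Checkpoint $j$ thus carries at most $U-j$ spacers, and there are at most $F$ spacers in all. There are at most $UD$ tile pieces, with total value at most $V_0$. With fewer than $F$ spacers, the value is therefore at most $FV_0\le V-1$. With exactly $F$, each checkpoint $j$ carries $U-j$ spacers, which leaves height at most $U$. The tiles are then schedulable, and Lemma 6 applies. $\square$

**4.3. Forcing the holes.** Put $m=z^3$, $W=m+1/2$ and $\Lambda=(W-\sin\theta)/\cos\theta$. Then $\Lambda-W\ge W(1-\cos\theta)-\sin\theta\ge1$. A *plank* is a rectangle $\Lambda\times1$.

Consider a parallelogram of slope $\pm\tan\theta$ that spans a strip of width $W$ and has vertical sides of length $1/\cos\theta$. It consists of one plank and two holes. A pile of translates of such a parallelogram is an *ideal stack*.

Let $S$ be a large number with $S\cos\theta$ an integer, and let $N\ge S/2$ be an integer. Call a quantity *negligible* if its absolute value is at most $k^{C}S^{-c'}$ for absolute constants $C,c'>0$, whatever $N$ may be. The dimensions and values defined so far, as well as $\zeta$, all lie between $k^{-O(1)}$ and $k^{O(1)}$. We use only finitely many negligible bounds. Taking $S\cos\theta$ to be a large enough fixed power of $k$ makes each of them as small as required. Put $W'=W+1/S$.

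**Lemma 8.** *In a strip of width $W'$, draw the $m$ lines $x=p,2p,\dots,mp$, where $p=W'/(m+1)$. A plank in the strip, at angle $\varphi\in[0,\pi/2]$ to the horizontal, has interior chords on these lines of total length at least*
$$\frac{m}{\cos\theta}+\frac{|\varphi-\theta|}{8}-\xi,$$
*where $\xi$ is negligible.*

*Proof.* The horizontal extent $\Lambda\cos\varphi+\sin\varphi$ is concave in $\varphi$. It is at least $W+1$ at 0 and equals $W$ at $\theta$. Since it cannot exceed $W'$, we have $\varphi\ge\theta-\theta/S$. Let $r=\sin\varphi$.

If $r>p$, every segment across the plank parallel to its short side crosses one of the lines. The chords then total at least $\Lambda/r\ge\Lambda\ge m/\cos\theta+1/4$, which suffices.

If $r\le p$, consider the segments parallel to the long side. One with left end at abscissa $x$ crosses, for almost every $x$,
$$\frac{\Lambda\cos\varphi}{p}+\Big\{\frac xp\Big\}-\Big\{\frac{x+\Lambda\cos\varphi}{p}\Big\}$$
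lines, where braces denote fractional parts. The chords total $1/\cos\varphi$ times the mean of this number, as $x$ ranges over an interval of length $r$. Each fractional part has mean between $r/(2p)$ and $1-r/(2p)$. So the chords total at least
$$\Phi(\varphi)=\frac1p\Big(\Lambda+\frac{\sin\varphi-p}{\cos\varphi}\Big).$$
Now $\Phi(\theta)=(mp-1/S)/(p\cos\theta)$, which differs negligibly from $m/\cos\theta$. Moreover $\Phi'(\varphi)=(1-p\sin\varphi)/(p\cos^2\varphi)$ is always at least $1/2$, and is at most 2 on $[0,\theta]$. The bound follows. $\square$

**Lemma 9.** *Suppose that all but a negligible fraction of $N$ planks are packed, together with some pieces, in a box $W'\times N/\cos\theta$. After a negligible multiple of $N$ pieces is deleted, the other pieces, trimmed, fit in $2N$ holes.*

*Proof.* The lines of Lemma 8 have total length $mN/\cos\theta$ in the box. So the mean of $|\varphi-\theta|$ over the planks is negligible. By Markov's inequality, after deleting a negligible fraction of the planks we may assume that each $|\varphi-\theta|$ is negligible. Each remaining plank has horizontal extent negligibly close to $W'$, so its center is negligibly close to the midline.

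Order these planks by the heights of their centers. Their chords on the midline are disjoint, so each gap between consecutive heights is at least $1/\cos\theta$ minus a negligible amount. The gaps sum to at most $N/\cos\theta$. By Markov's inequality again, all but a negligible fraction of the gaps are *tight*, meaning negligibly close to $1/\cos\theta$. The two planks at a tight gap slope the same way. Otherwise their axes would cross within distance $z$ of the midline, inside both planks.

Let $\xi\ge1/S$ be a negligible bound on all these errors and fractions. Split the planks into groups of $K=\lceil\xi^{-1/2}\rceil$ consecutive ones. Both $K\xi$ and $1/K$ are negligible. So all but a negligible fraction of the planks lie in complete groups having only tight gaps. Each such group is negligibly close to the planks of an ideal stack of $K$ parallelograms in $0\le x\le W$.

Give each such group the horizontal band from $\Lambda$ above its lowest center to $\Lambda$ below its highest. There are at most $N/K$ bands, and they cover all but a negligible fraction of the box. Pieces have diameter at most 2 and area at least $k^{-O(1)}$. So the number of pieces not contained in a band is a negligible multiple of $N$. Delete them.

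The displacements are smaller than $\zeta$. Hence each remaining piece, once trimmed, lies in its ideal stack and avoids the ideal planks. It therefore lies in one hole of that stack. These stacks have at most $2N$ holes in all. $\square$

*Proof of Theorem 2.* Let $R$ be a positive integer and $N=RS\cos\theta$. The strip has width $Z=S+W$. The list consists of $R$ squares of side $S$, $N$ planks and $N$ kits. All sides are at most $Z$.

If the instance is splittable, pile the squares against one wall. Beside them put an ideal stack, and fill its holes by Lemma 7. The height is $RS+W\tan\theta\le RS+Z$.

Now suppose that the instance is not splittable, and that some packing has height at most $RS(1+S^{-6})$. Each square has a tilt $\varphi\in[0,\pi/4]$ with $S(\cos\varphi+\sin\varphi)\le Z$, so $\varphi=O(W/S)$. Its center is within $W/2$ of the midline. It therefore cuts from the midline a chord of length $S/\cos\varphi\ge S(1+\varphi^2/2)$. Hence $\sum\varphi^2\le2RS^{-6}$, and all but $2RS^{-2}$ of the squares have $\varphi\le S^{-2}$.

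Each of these contains an upright square of side $S-1/S$. The horizontal bands spanned by the upright squares have disjoint interiors, and leave total height at most $4R/S$ uncovered. A plank or piece that is not contained in a band lies in the union of two regions:

- the uncovered region, of area at most $8R$;
- the parts of the bands that are outside the upright squares and within $2\Lambda$ of a band's edge, of area at most $4\Lambda W'R$.

So there are at most $k^{O(1)}R$ such planks and pieces, a negligible multiple of $N$. Delete them.

Remove the upright square from each band, push the two sides together, and stack the results. The remaining planks and pieces now lie in a box of width $W'$ and height $RS=N/\cos\theta$. By Lemmas 9 and 7, the total value of all the pieces is at most $2N(V-1)$ plus a negligible multiple of $N$. But that total is $2NV$, a contradiction.

Scale by $1/Z$, and put $H_0=RS/Z\in[R/2,R]$. Splittable instances give $\mathrm{Opt}\le H_0+1$, and the others give $\mathrm{Opt}>H_0(1+S^{-6})$. Take $R=\lceil S^{7/c}\rceil$. The list is rational and has size polynomial in $k$, while $H_0S^{-6}\ge SR^{1-c}/2$. For large $k$, an algorithm with error $O(1+\mathrm{Opt}^{1-c})$ would distinguish the two cases.

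Finally, suppose there were a fully polynomial scheme with additive term $O(\varepsilon^{-d})$, $d\ge1$. Run it with $\varepsilon=\Theta((1+s(L))^{-1/(d+1)})$. Since $s(L)\le\mathrm{Opt}(L)\le2s(L)+1$, its error would be $O(1+\mathrm{Opt}^{1-1/(d+1)})$, which we have just excluded. $\square$

## 5. Remarks.

The scheme is not practical: our bound on $f(\varepsilon)$ is a tower of exponentials of height $O(1/\varepsilon)$. Assuming $P\ne NP$, the best error attainable in polynomial time is $o(\mathrm{Opt})$ but not $O(\mathrm{Opt}^{1-c})$ for any $c>0$. Its exact order remains open.

We have not treated rectangles longer than the width of the strip, nor other convex shapes. For other shapes, a first question is what should replace Lemma 3, which leaves each large rectangle with only one dimension that must be respected exactly.
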